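\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\SPN}{\mathrm{SPN}}
\newcommand{\Jaff}{J_{\mathrm{aff}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{\bf Optimal Nonlinear Estimators for Wasserstein\\ Distributionally Robust Conditional Value-at-Risk}
\author{Claude}
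\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a signal $\bm x\in\R^n$ from an observation $\bm y\in\R^m$ so as to minimize the worst-case conditional value-at-risk (CVaR) of the squared error over a type-2 Wasserstein ball. For a ball centered at $N$ data points, Al Taha and Bitar showed that the best \emph{affine} estimator solves a semidefinite program (SDP). We solve the problem over \emph{all} measurable estimators. Our main result is an exact reformulation as a copositive program of order $N$, whose solution gives an optimal estimator that is continuous and piecewise affine. For every fixed $n$, this program is equivalent to an SDP of size polynomial in $N$. For arbitrary $n$ and each $k\ge2$, an SDP of size $N^{O(k)}$ gives an estimator that is within a factor $k/(k-1)$ of optimal and is never worse than the best affine estimator. Affine estimators admit no constant-factor guarantee, and the exact problem is NP-hard when the dimensions are part of the input. We also obtain near-optimal estimators for arbitrary nominal distributions, and prove that affine estimators are optimal at every CVaR level when the nominal distribution has an elliptical density.
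\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of a forecast is often determined by its few largest errors, and these tend to occur under conditions that the available data describe poorly. Electricity prices are a typical case: they respond mildly to demand on most days and sharply when supply is scarce. A natural design criterion in such settings is the conditional value-at-risk (CVaR) of the squared error, evaluated under the least favorable distribution in a Wasserstein ball around the data.

Exact methods for minimizing this criterion have so far required the estimator to be affine. An affine estimator, however, may incur its largest errors simply because it cannot follow the data. Adding nonlinear features does not settle the matter, since it changes the space in which the Wasserstein distance is measured, and hence the problem. We therefore keep the ambiguity set and the criterion fixed, and remove the restriction on the estimator.

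\subsubsection*{Related Work}
The closest work is that of Al Taha and Bitar \cite{AB}, who introduced this estimation problem. Their main theorem \cite[Theorem 3]{AB} expresses the search for the best affine estimator as an SDP when the nominal distribution is uniform on a finite set. They leave nonlinear estimators, and neural networks in particular, to future research. For the mean squared error, affine estimators are known to be optimal among all estimators when the nominal distribution is Gaussian or elliptical \cite{SNKM,NSKM}; see \cite{NKLF} for a recent counterpart in control. Recent work on Wasserstein robust regression concentrates on linear predictors \cite{SVR,NK}. An exception is \cite{LJWH}, which proves statistical error bounds for neural network estimators.

Exact optimization over unrestricted decision rules has been achieved for the newsvendor problem under type-1 Wasserstein ambiguity \cite{ZYG}, and for convex costs under causal transport ambiguity \cite{YZCGH}. Both results concern scalar decisions. We follow their strategy of solving a finite problem on the data and extending the solution to unseen observations. For vector signals, our extension step adapts the classical proof of Kirszbraun's theorem \cite{Kir}. Copositive programs have appeared in Wasserstein robust optimization for a different purpose, namely two-stage linear programming \cite{HK}. The tools we take from copositive optimization \cite{Dia,GY,dKP,BdK,MS} are credited where they are used. We are not aware of an earlier exact finite reformulation of the unrestricted estimation problem with an empirical nominal distribution, even for the mean squared error.

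\subsubsection*{Summary of Contributions}
For finitely supported nominal distributions, we reformulate the problem over all Borel estimators as a copositive program and construct an optimal estimator (Theorem~\ref{thm:main}). We then determine how hard this program is to solve. It has an exact SDP formulation of polynomial size in each fixed signal dimension (Theorem~\ref{thm:sdp}). In arbitrary dimension it has an SDP approximation scheme whose first level already dominates \cite[Theorem 3]{AB} (Theorem~\ref{thm:approx}), and it is NP-hard (Theorem~\ref{thm:hard}). Finally, we treat general nominal distributions (Corollary~\ref{cor:general}) and extend the optimality of affine estimators under elliptical densities from the mean to CVaR (Theorem~\ref{thm:ell}).

\subsubsection*{Organization}
Section~\ref{sec:form} states the problem and Section~\ref{sec:reform} presents the results. Section~\ref{sec:ex} solves an instance on which the gain over affine estimators is unbounded. Section~\ref{sec:conc} concludes, and the appendix contains the proofs.

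\subsubsection*{Notation}
Random vectors are set in boldface, $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, $(a)_+:=\max\{a,0\}$, and $[N]:=\{1,\dots,N\}$. The probability simplex in $\R^N$ is $\Delta$. We write $\Mcal(\R^d)$ for the Borel probability measures with finite second moments, and $\Sset^N$ and $\Sset^N_+$ for the symmetric and the positive semidefinite matrices. A symmetric matrix $M$ is \emph{copositive}, written $M\in\COP$, if $\lambda^\top M\lambda\ge0$ for all $\lambda\ge0$. We write $M\in\SPN$ if $M$ is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. This is a semidefinite constraint, and $\SPN\subseteq\COP$. The principal submatrix of $M$ indexed by $T$ is $M_T$.

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{AB}. The signal and the observation form a random vector $\bm z=(\bm x,\bm y)$ in $\R^d$, where $d:=n+m$. Fix a nominal distribution $P_0\in\Mcal(\R^d)$, a radius $r>0$, and a level $\alpha\in(0,1]$.

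\begin{defn}
The \emph{ambiguity set} is $\Pcal:=\{P\in\Mcal(\R^d)\mid W_2(P,P_0)\le r\}$, where $W_2(P,P_0)^2$ is the minimum of $\E\|\bm v-\bm z\|^2$ over all couplings of $\bm v\sim P$ and $\bm z\sim P_0$.
\end{defn}

\begin{defn}
An \emph{estimator} is a Borel map $\psi:\R^m\to\R^n$. Its loss is $\ell_\psi(x,y):=\|x-\psi(y)\|^2$, and its \emph{worst-case risk} is
\[
J(\psi):=\sup_{P\in\Pcal}\cvar_P^\alpha(\ell_\psi),\qquad
\cvar^\alpha_P(\ell):=\inf_{\tau\in\R}\Big\{\tau+\frac1\alpha\E_P\big[(\ell(\bm z)-\tau)_+\big]\Big\}.
\]
\end{defn}

Our goal is to solve
\begin{equation}\label{eq:problem}
J^\star:=\inf\{J(\psi)\mid \psi:\R^m\to\R^n\text{ Borel}\}.
\end{equation}
We denote by $\Jaff$ the same infimum taken over affine maps, which is the quantity computed in \cite{AB}. The following assumption is in force except in Section~\ref{sec:general}.

\begin{ass}\label{ass:finite}
The distribution $P_0$ assigns probabilities $p_i>0$ to distinct points $z_i=(x_i,y_i)$, $i\in[N]$, where $p\in\Delta$ and the $x_i$ are not all equal.
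\end{ass}

The last condition excludes only a trivial case. If all $x_i$ are equal, then the constant estimator $\psi\equiv x_1$ is optimal and $J^\star=r^2/\alpha$ (see the proof of Lemma~\ref{lem:dual}).

\section{Convex Reformulation}\label{sec:reform}

We first describe the worst-case risk of a given estimator by a finite-dimensional certificate. We then characterize the certificates that belong to some estimator, which eliminates $\psi$ from \eqref{eq:problem}.

\subsection{Dual Reformulation of Worst-Case CVaR}

Call $(h,\gamma,\kappa)\in\R^N\times\R\times\R$ a \emph{certificate} for $\psi$ if
\begin{gather}
\begin{bmatrix}\gamma-1&1\\1&\kappa-1\end{bmatrix}\succeq0,\label{eq:hyp}\\
\kappa\|x_i-\psi(y)\|^2\le h_i+\gamma\|y-y_i\|^2\qquad\forall\,y\in\R^m,\ i\in[N].\label{eq:cert}
\end{gather}
Condition \eqref{eq:hyp} says that $\gamma>1$ and $\kappa\ge\gamma/(\gamma-1)$. The \emph{cost} of the certificate is
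\begin{equation}\label{eq:cost}
f(h,\gamma):=\frac{\gamma r^2}{\alpha}+\min_{\tau\in\R}\Big\{\tau+\frac1\alpha\sum_{i=1}^Np_i(h_i-\tau)_+\Big\}
=\frac{\gamma r^2}{\alpha}+\max_{q\in\Delta,\ \alpha q\le p}q^\top h,
\end{equation}
where the equality is linear programming duality. In particular, $f(h,\gamma)\ge\gamma r^2/\alpha+p^\top h$.

\begin{lem}\label{lem:dual}
Every certificate for an estimator $\psi$ has cost at least $J(\psi)$. If $J(\psi)<\infty$, then $\psi$ has a certificate of cost $J(\psi)$.
\end{lem}

This is a form of standard Wasserstein duality; compare \cite{KSW} and \cite[Theorem 1]{AB}. We include a proof because $\ell_\psi$ need not be semicontinuous.

\subsection{Copositive Reformulation}

Define $M(h,\gamma,\kappa)\in\Sset^N$, which is linear in $(h,\gamma,\kappa)$, by
\[
M(h,\gamma,\kappa)_{ij}:=h_i+h_j+\gamma\|y_i-y_j\|^2-\kappa\|x_i-x_j\|^2 .
\]
For $\kappa>0$, define also
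\begin{equation}\label{eq:est}
\psi_{h,\gamma,\kappa}(y):=\argmin_{u\in\R^n}\ \max_{i\in[N]}\big\{\kappa\|x_i-u\|^2-\gamma\|y-y_i\|^2-h_i\big\}.
\end{equation}
The objective in \eqref{eq:est} is $\kappa\|u\|^2$ plus a maximum of $N$ affine functions of $u$. The minimizer is therefore unique, and it can be evaluated by solving a convex quadratic program with $n+1$ variables and $N$ constraints.

\begin{lem}\label{lem:ext}
Let $h\in\R^N$ and $\gamma,\kappa>0$. If some map $\psi$ satisfies \eqref{eq:cert}, then $M(h,\gamma,\kappa)\in\COP$. Conversely, if $M(h,\gamma,\kappa)\in\COP$, then $\psi_{h,\gamma,\kappa}$ satisfies \eqref{eq:cert}. The map $\psi_{h,\gamma,\kappa}$ is continuous, is piecewise affine with finitely many polyhedral pieces, and takes values in $\conv\{x_1,\dots,x_N\}$.
\end{lem}

The two lemmas lead to our main result.

\begin{thm}[Exact Reformulation]\label{thm:main}
Let $r>0$ and $\alpha\in(0,1]$, and let Assumption~\ref{ass:finite} hold. Then $J^\star$ is the optimal value of the convex conic program
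\begin{subequations}\label{eq:cop}
\begin{align}
\min\quad&\tau+\frac1\alpha\Big(\gamma r^2+\sum_{i=1}^Np_is_i\Big)\\
\mathrm{s.t.}\quad&\tau,\gamma,\kappa\in\R,\quad h\in\R^N,\quad s\in\R^N_+,\quad s\ge h-\tau\one,\quad
\begin{bmatrix}\gamma-1&1\\1&\kappa-1\end{bmatrix}\succeq0,\\
&M(h,\gamma,\kappa)\in\COP,\label{eq:copcon}
\end{align}
\end{subequations}
and the minimum is attained. At every feasible point, $J(\psi_{h,\gamma,\kappa})$ is at most the objective value. In particular, every optimal solution yields a continuous piecewise affine estimator that is optimal among all Borel estimators.
\end{thm}

Every continuous piecewise affine function is represented exactly by a finite ReLU network \cite[Theorem 2.1]{ABMM}. Theorem~\ref{thm:main} thus also gives a global minimizer over ReLU networks of unrestricted size, which addresses the direction proposed in \cite{AB}. The network may be large, but \eqref{eq:est} evaluates the estimator without forming it.

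\subsection{Semidefinite Programming Reformulation}

Although copositive programs are intractable in general, \eqref{eq:cop} reduces to an SDP of polynomial size when $n$ is fixed. Let $X:=[x_1,\dots,x_N]$ and $Y:=[y_1,\dots,y_N]$. Let $\Tcal$ be the family of nonempty sets $T\subseteq[N]$ for which $(x_i)_{i\in T}$ is affinely independent. Then $|T|\le n+1$ for $T\in\Tcal$, and $|\Tcal|\le N^{n+1}$. Let $L_T$ be the space of vectors $\xi\in\R^N$ that are supported on $T$ and satisfy $\one^\top\xi=0$. For $T\in\Tcal$, set
\[
\theta_T:=\sup\big\{\theta\ge0\ \big|\ \|X\xi\|^2\ge\theta\|Y\xi\|^2\ \ \forall\xi\in L_T\big\}\in(0,\infty].
\]
When finite, $\theta_T$ is a generalized eigenvalue of two matrices of order at most $n$. Let $\Theta$ consist of $0$ and the finite values of $\theta_T$. For $t\in\Theta$, define the cone
\[
\Kcal_t:=\big\{(h,\gamma,\kappa)\ \big|\ \kappa\ge0,\ \ \gamma\ge t\kappa,\ \ M(h,\gamma,\kappa)_T\in\SPN\ \text{ for all }T\in\Tcal\text{ with }\theta_T>t\big\}.
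\]

\begin{thm}[SDP Reformulation]\label{thm:sdp}
The feasible set of \eqref{eq:cop} is unchanged if \eqref{eq:copcon} is replaced by the requirement that
\begin{equation}\label{eq:sum}
(h,\gamma,\kappa)=\sum_{t\in\Theta}(h^t,\gamma^t,\kappa^t)\quad\text{for some }(h^t,\gamma^t,\kappa^t)\in\Kcal_t .
\end{equation}
Hence problem \eqref{eq:problem} is equivalent to an SDP with $O(N^{2n+2})$ matrix inequalities of order at most $n+1$, whatever the value of $m$. If $n\le3$, then \eqref{eq:copcon} may instead be replaced by $M(h,\gamma,\kappa)_T\in\SPN$ for all $T\in\Tcal$.
\end{thm}

For a scalar signal, the last condition reads $h\ge0$ and $\kappa|x_i-x_j|^2-\gamma\|y_i-y_j\|^2\le(\sqrt{h_i}+\sqrt{h_j})^2$ for all $i,j$. Problem \eqref{eq:problem} is then a second-order cone program.

\subsection{Approximation and Hardness in Arbitrary Dimension}

For large $n$, we use the polyhedral cones of de Klerk and Pasechnik \cite{dKP}, in the form given by Bomze and de Klerk \cite{BdK}:
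\[
\Ccal_k:=\Big\{C\in\Sset^N\ \Big|\ \sum_{a\ne b}C_{i_ai_b}\ge0\quad\forall(i_1,\dots,i_k)\in[N]^k\Big\},\qquad k\ge2 .
\]

\begin{thm}[SDP Approximation]\label{thm:approx}
Let $k\ge2$, and replace \eqref{eq:copcon} by $M(h,\gamma,\kappa)\in\Sset_+^N+\Ccal_k$. The resulting SDP attains its optimal value $V_k$. The estimator $\psi_k$ obtained from an optimal solution through \eqref{eq:est} satisfies
\[
J^\star\le J(\psi_k)\le V_k\le\min\Big\{\Jaff,\ \frac{k}{k-1}\,J^\star\Big\}.
\]
\end{thm}

The factor $k/(k-1)$ comes from the counting argument used in \cite{BdK} for quadratic optimization over the simplex. For $k=2$, the constraint is simply $M(h,\gamma,\kappa)\in\SPN$. This gives an SDP with one block of order $N$, one block of order two, and $O(N^2)$ linear inequalities, independently of $n$ and $m$. By comparison, the SDP in \cite[Theorem 3]{AB} has $N$ blocks of order $2n+m+1$. The estimator $\psi_2$ is always at least as good as the one computed there, and it is within a factor two of optimal. Section~\ref{sec:ex} shows that no such factor exists for affine estimators.

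The next result shows that, unless $\mathrm P=\mathrm{NP}$, no algorithm has running time polynomial in both the input size and the reciprocal of the relative error.

\begin{thm}[Hardness]\label{thm:hard}
Fix a rational $\alpha\in(0,1]$, and let $n$ and $m$ be part of the input. It is NP-hard to compute a number in the interval $[J^\star,\,(1+\frac1{9N^4})J^\star]$, even when $P_0$ is uniform on $N$ points of $\{0,1\}^d$ and $r^2$ is a ratio of integers bounded by a polynomial in $N$.
\end{thm}

\subsection{General Nominal Distributions}\label{sec:general}

We now drop Assumption~\ref{ass:finite}. Distributions that satisfy it are $W_2$-dense in $\Mcal(\R^d)$, so the following consequence of Theorem~\ref{thm:main} achieves any desired accuracy for any nominal distribution.

\begin{cor}\label{cor:general}
Let $P_0\in\Mcal(\R^d)$, and let $\hat P$ satisfy Assumption~\ref{ass:finite} and $W_2(\hat P,P_0)\le\varepsilon$. Let $\hat\psi$ be the optimal estimator given by Theorem~\ref{thm:main} for center $\hat P$ and radius $r+\varepsilon$. Then, for center $P_0$ and radius $r$, we have $J(\hat\psi)\le(1+2\varepsilon/r)^2J^\star$.
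\end{cor}

For elliptical densities, nonlinear estimators bring no benefit.

\begin{thm}\label{thm:ell}
Let $P_0$ be the law of $\bar z+\Sigma^{1/2}\bm w$, where $\Sigma\succ0$ and $\bm w$ has identity covariance and a density invariant under orthogonal transformations. Then, for all $r>0$ and $\alpha\in(0,1]$, an affine estimator attains $J^\star$.
\end{thm}

Results of this kind for $\alpha=1$ \cite{SNKM,NSKM} rely on an elliptical least favorable distribution. For $\alpha<1$, the least favorable distribution that we construct moves only a tail of probability $\alpha$. The proof uses a reflection symmetry of that tail.

\section{Example}\label{sec:ex}

Let $n=m=1$, let $P_0$ be uniform on the points $(x_i,y_i)=(1,-1),(0,0),(1,1)$, and let $r^2\le\alpha/3$.

\subsubsection*{Optimal Estimator}
For $h=0$ and $\gamma=\kappa=2$, the matrix $M$ is entrywise nonnegative, so $J^\star\le V_2\le2r^2/\alpha$. Conversely, copositivity implies $h\ge0$ and, on testing with $\lambda=(1,1,0)$, also $h_1+h_2\ge(\kappa-\gamma)/2$. By \eqref{eq:hyp} we have $\kappa+\gamma\ge4$, so $h_1+h_2\ge2-\gamma$. Every feasible point therefore costs at least $\gamma r^2/\alpha+(2-\gamma)_+/3\ge2r^2/\alpha$. The minimization in \eqref{eq:est} for $(h,\gamma,\kappa)=(0,2,2)$ reduces to that of $u^2+2(|y|-u)_+$. Hence
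\[
J^\star=2r^2/\alpha,\qquad \psi_{0,2,2}(y)=\min\{|y|,1\}.
\]

\subsubsection*{Comparison with Affine Estimators}
Under $P_0$, the signal has variance $2/9$ and is uncorrelated with the observation. Since CVaR is at least the mean, $\Jaff\ge2/9$. Thus
\[
\frac{\Jaff}{J^\star}=\frac{\Jaff}{V_2}\ge\frac{\alpha}{9r^2},
\]
which is unbounded as $r\downarrow0$, for every $\alpha$.

\section{Conclusion}\label{sec:conc}

With a finitely supported nominal distribution, Wasserstein robust CVaR estimation over all measurable estimators is a finite convex program that depends on the data points only through their pairwise signal and observation distances. It has an exact SDP formulation of polynomial size in each fixed signal dimension. In general it is NP-hard, but it can be approximated to any fixed relative accuracy by SDPs of polynomial size that dominate the affine solution. These guarantees concern the worst-case risk. We have not studied the out-of-sample performance of the estimators or the statistical choice of the radius, and both deserve further work.

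\appendix
\section{Deferred Proofs}

We write $M$ for $M(h,\gamma,\kappa)$ when the arguments are clear. We also use the following fact. If $\ell\ge0$ and $\mu\le P$ is a nonnegative measure of mass $\alpha$, then
\begin{equation}\label{eq:sub}
\cvar^\alpha_P(\ell)\ge\frac1\alpha\int\ell\,d\mu,
\end{equation}
because $\int(\ell-\tau)_+\,dP\ge\int\ell\,d\mu-\alpha\tau$ for every $\tau$.

\subsection{Proof of Lemma~\ref{lem:dual}}

Completing the square gives, for $\gamma>1$,
\begin{equation}\label{eq:supx}
\sup_{x\in\R^n}\big\{\|x-u\|^2-\gamma\|x-x_i\|^2\big\}=\frac{\gamma}{\gamma-1}\|x_i-u\|^2 .
\end{equation}
The supremum is infinite if $\gamma<1$, and also if $\gamma=1$ and $u\ne x_i$.

\emph{Step 1 (Certificates bound the risk):}
Given a certificate, \eqref{eq:hyp}, \eqref{eq:cert} and \eqref{eq:supx} imply that $\ell_\psi(v)\le h_i+\gamma\|v-z_i\|^2$ for all $v\in\R^d$ and all $i$. Hence
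\[
(\ell_\psi(v)-\tau)_+\le(h_i-\tau)_++\gamma\|v-z_i\|^2 .
\]
For $P\in\Pcal$, integrating against an optimal coupling of $P$ and $P_0$ gives $\E_P(\ell_\psi-\tau)_+\le\sum_ip_i(h_i-\tau)_++\gamma r^2$ for every $\tau$. It follows that $J(\psi)\le f(h,\gamma)$.

\emph{Step 2 (Existence of a multiplier):}
Suppose that $J(\psi)<\infty$. Let $\mathcal U$ be the convex set of tuples $\mu=(\mu_1,\dots,\mu_N)$ of finitely supported nonnegative measures on $\R^d$ whose masses satisfy $|\mu_i|\le p_i$ and $\sum_i|\mu_i|=\alpha$. Define two real-valued affine functions on $\mathcal U$ by
\[
a(\mu):=\frac1\alpha\sum_i\int\ell_\psi\,d\mu_i,\qquad
b(\mu):=\frac1\alpha\Big(\sum_i\int\|v-z_i\|^2\mu_i(dv)-r^2\Big).
\]
If $b(\mu)\le0$, then $\sum_i(\mu_i+(p_i-|\mu_i|)\delta_{z_i})\in\Pcal$, and so $a(\mu)\le J(\psi)$ by \eqref{eq:sub}. The tuple $\mu_i=\alpha p_i\delta_{z_i}$ has $b(\mu)<0$. The convex problem $\sup\{a(\mu)\mid\mu\in\mathcal U,\ b(\mu)\le0\}$ thus has a finite value and a Slater point. By the Lagrange multiplier theorem \cite[Section 8.3]{Lue}, there is $\gamma\ge0$ such that $a-\gamma b\le J(\psi)$ on $\mathcal U$.

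\emph{Step 3 (Constructing the certificate):}
Let $h_i:=\sup_v\{\ell_\psi(v)-\gamma\|v-z_i\|^2\}\in[0,\infty]$. Take $\mu_i=\alpha q_i\delta_{v_i}$, where $q\in\Delta$ and $\alpha q\le p$, and take the supremum over the points $v_i$. This gives $\gamma r^2/\alpha+\sum_{i:q_i>0}q_ih_i\le J(\psi)$. The choice $q=p$ shows that every $h_i$ is finite, and \eqref{eq:cost} then gives $f(h,\gamma)\le J(\psi)$.

Some $x_i$ differs from $\psi(0)$, so the finiteness of $h$ forces $\gamma>1$. Set $\kappa:=\gamma/(\gamma-1)$. Then \eqref{eq:cert} follows from \eqref{eq:supx} and the definition of $h_i$. By Step 1, the cost of this certificate equals $J(\psi)$. \qed

\medskip
If all $x_i$ are equal, Steps 2 and 3 still give $\gamma\ge1$ and $h\ge0$, so $J^\star\ge r^2/\alpha$. The estimator $\psi\equiv x_1$ satisfies $\ell_\psi(v)\le\|v-z_i\|^2$ for all $i$, so it attains this bound by the argument of Step 1.

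\subsection{Proof of Lemma~\ref{lem:ext}}

Let $g_i(u,y):=\kappa\|x_i-u\|^2-\gamma\|y-y_i\|^2-h_i$. For any points $w_i,w$ and any $\lambda\in\R^N$ with $\one^\top\lambda=1$,
\begin{equation}\label{eq:var}
\sum_i\lambda_i\|w_i-w\|^2=\Big\|w-\sum_i\lambda_iw_i\Big\|^2+\frac12\sum_{i,j}\lambda_i\lambda_j\|w_i-w_j\|^2 .
\end{equation}
Applying this to the $x_i$ and to the $y_i$ yields
\begin{equation}\label{eq:key}
\sum_i\lambda_ig_i(u,y)=\kappa\|u-X\lambda\|^2-\gamma\|y-Y\lambda\|^2-\tfrac12\lambda^\top M\lambda .
\end{equation}

\emph{Step 1 (Necessity):}
Let $\psi$ satisfy \eqref{eq:cert}, and let $\lambda\in\Delta$. For $y=Y\lambda$ and $u=\psi(y)$, the left side of \eqref{eq:key} is nonpositive. Hence $\frac12\lambda^\top M\lambda\ge\kappa\|u-X\lambda\|^2\ge0$.

\emph{Step 2 (Sufficiency):}
The subdifferential of $\max_ig_i(\cdot,y)$ at $u$ is the convex hull of the vectors $2\kappa(u-x_i)$ over the maximizing indices $i$. Therefore
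\begin{equation}\label{eq:opt}
u=\psi_{h,\gamma,\kappa}(y)\iff u\in\conv\{x_i\mid g_i(u,y)=\textstyle\max_jg_j(u,y)\}.
\end{equation}
For this $u$, write $u=X\lambda$ with $\lambda\in\Delta$ supported on maximizing indices. If $M\in\COP$, then \eqref{eq:key} gives
\[
\max_jg_j(u,y)=\sum_i\lambda_ig_i(u,y)=-\gamma\|y-Y\lambda\|^2-\tfrac12\lambda^\top M\lambda\le0,
\]
which is \eqref{eq:cert}.

\emph{Step 3 (Structure of the estimator):}
By \eqref{eq:opt}, the values of $\psi_{h,\gamma,\kappa}$ lie in $\conv\{x_1,\dots,x_N\}$, and its graph is the union over nonempty $I\subseteq[N]$ of the sets
\[
\big\{(y,u)\ \big|\ u\in\conv\{x_i\mid i\in I\},\ \ g_i(u,y)\ge g_j(u,y)\ \ \forall i\in I,\ j\in[N]\big\}.
\]
These sets are polyhedra, since each $g_i-g_j$ is affine. The map is bounded and has a closed graph, so it is continuous. Its restriction to the projection of each polyhedron has a convex graph, so that restriction is affine. \qed

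\subsection{Proof of Theorem~\ref{thm:main}}

Minimizing over $(\tau,s)$ turns \eqref{eq:cop} into the minimization of $f(h,\gamma)$ subject to \eqref{eq:hyp} and $M\in\COP$. This problem is feasible: take $\gamma=\kappa=2$ and $h$ so large that $M$ is entrywise nonnegative.

\emph{Step 1 (Equality of optimal values):}
By Lemma~\ref{lem:ext}, any feasible triple is a certificate for the continuous map $\psi_{h,\gamma,\kappa}$. Lemma~\ref{lem:dual} then gives $J^\star\le J(\psi_{h,\gamma,\kappa})\le f(h,\gamma)$. Conversely, any estimator with $J(\psi)<\infty$ has a certificate of cost $J(\psi)$ by Lemma~\ref{lem:dual}, and this certificate is feasible by Lemma~\ref{lem:ext}.

\emph{Step 2 (Attainment):}
The feasible set is closed and $f$ is continuous. Feasibility implies $\gamma>1$ and $h_i=M_{ii}/2\ge0$. Since $f(h,\gamma)\ge\gamma r^2/\alpha+p^\top h$, both $\gamma$ and $h$ are bounded on feasible sublevel sets. Choose $i,j$ with $x_i\ne x_j$. The inequality $M_{ii}+M_{jj}+2M_{ij}\ge0$ then bounds $\kappa$ from above, and $\kappa>1$. The feasible sublevel sets are therefore compact. \qed

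\subsection{Proof of Theorem~\ref{thm:sdp}}

We show that each cone $\Kcal_t$ contains only triples with $M\in\COP$, and that together these cones contain all feasible triples. Expanding the squares in the definition of $M$ gives
\begin{equation}\label{eq:tan}
\xi^\top M\xi=2\kappa\|X\xi\|^2-2\gamma\|Y\xi\|^2\qquad\text{whenever }\one^\top\xi=0 .
\end{equation}

\emph{Step 1 (Membership in $\Kcal_t$ implies copositivity):}
Let $(h,\gamma,\kappa)\in\Kcal_t$. Then $\gamma\ge0$. Singletons $T$ have $\theta_T=\infty$, so $h\ge0$. If $\kappa=0$, then $M$ is entrywise nonnegative and we are done.

Suppose that $\kappa>0$. Among the minimizers of $\lambda^\top M\lambda$ on $\Delta$, choose $\lambda$ with support $T$ of least cardinality. Let $\xi\in L_T$ be nonzero. Since $\lambda+\epsilon\xi\in\Delta$ for small $|\epsilon|$, we have $\xi^\top M\lambda=0$ and $\xi^\top M\xi\ge0$. If $\xi^\top M\xi=0$, we could move along $\xi$ until a coordinate vanishes, and obtain a minimizer with smaller support. Hence, by \eqref{eq:tan},
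\[
\|X\xi\|^2>(\gamma/\kappa)\|Y\xi\|^2\qquad\forall\xi\in L_T\setminus\{0\}.
\]
In particular $X\xi\ne0$ for these $\xi$, so $T\in\Tcal$. Compactness of the unit sphere of $L_T$ gives $\theta_T>\gamma/\kappa\ge t$, which also holds if $T$ is a singleton. Thus $M_T\in\SPN$, and the minimum value $\lambda^\top M\lambda$ is nonnegative.

\emph{Step 2 (Feasible triples lie in some $\Kcal_t$):}
Let $\gamma,\kappa>0$ and $M\in\COP$. Let $t$ be the largest element of $\Theta$ with $t\le\gamma/\kappa$. Any $T\in\Tcal$ with $\theta_T>t$ then has $\theta_T>\gamma/\kappa$. By \eqref{eq:tan}, $M_T$ is positive semidefinite on the subspace $\one^\perp$ of $\R^T$.

A copositive matrix with this property is known to belong to $\SPN$ (see \cite{GY}), and the argument is short. Let $\mu$ minimize the quadratic form of $M_T$ on the simplex in $\R^T$, with minimum value $\nu\ge0$. First-order optimality gives $a:=M_T\mu-\nu\one\ge0$. With $\Pi:=I-\mu\one^\top$, we have
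\[
M_T=\Pi^\top M_T\Pi+\big(a\one^\top+\one a^\top+\nu\one\one^\top\big).
\]
The first term is positive semidefinite because $\one^\top\Pi=0$, and the second is entrywise nonnegative. Hence $(h,\gamma,\kappa)\in\Kcal_t$.

\emph{Step 3 (Assembling the SDP):}
As in disjunctive programming \cite{Bal}, we pass from the union of the cones to their sum. Since $M$ is linear in the triple and $\COP$ is a convex cone, Step 1 shows that \eqref{eq:sum} implies \eqref{eq:copcon}. Under \eqref{eq:hyp}, Step 2 gives the converse, with all summands but one equal to zero. The number of $\SPN$ constraints is at most $|\Theta||\Tcal|\le|\Tcal|^2\le N^{2n+2}$.

Finally, let $n\le3$. Copositive matrices of order at most four belong to $\SPN$ \cite{Dia}, so \eqref{eq:copcon} implies that $M_T\in\SPN$ for all $T\in\Tcal$. The converse is Step 1 with $t=0$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

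\emph{Step 1 (Validity and attainment):}
Let $C\in\Ccal_k$ and $\lambda\in\Delta$. If $i_1,\dots,i_k$ are drawn independently from $\lambda$, then $k(k-1)\lambda^\top C\lambda=\E\sum_{a\ne b}C_{i_ai_b}\ge0$. Thus $\Sset^N_++\Ccal_k\subseteq\COP$. Because $\COP\cap(-\COP)=\{0\}$, the closed convex cones $\Sset_+^N$ and $-\Ccal_k$ meet only at zero, so $\Sset^N_++\Ccal_k$ is closed. It contains every entrywise nonnegative symmetric matrix. The feasibility and attainment arguments for Theorem~\ref{thm:main} therefore apply, and that theorem gives $J^\star\le J(\psi_k)\le V_k$.

\emph{Step 2 (Comparison with the optimum):}
Let $(h,\gamma,\kappa)$ be optimal in \eqref{eq:cop}. Put $h':=\frac k{k-1}h$ and $M':=M(h',\gamma,\kappa)$. For any $(i_1,\dots,i_k)\in[N]^k$, the distance terms with $a=b$ vanish, and so
\[
\sum_{a\ne b}M'_{i_ai_b}
=2k\sum_ah_{i_a}+\sum_{a,b}\big(\gamma\|y_{i_a}-y_{i_b}\|^2-\kappa\|x_{i_a}-x_{i_b}\|^2\big)
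=\sum_{a,b}M_{i_ai_b}\ge0 .
\]
The inequality is copositivity of $M$, applied to the vector of multiplicities of the tuple. Hence $M'\in\Ccal_k$, and \eqref{eq:cost} gives $V_k\le f(h',\gamma)\le\frac k{k-1}J^\star$.

\emph{Step 3 (Comparison with affine estimators):}
Let $\psi(y)=Ay+b$ have finite risk, and let $(h,\gamma,\kappa)$ be a certificate of cost $J(\psi)$. By \eqref{eq:cert}, the functions $y\mapsto-g_i(\psi(y),y)$ are nonnegative quadratics. They share the quadratic part $H:=\gamma I_m-\kappa A^\top A$. Thus $H\succeq0$ and, with $R:=H^{1/2}$,
\[
-g_i(\psi(y),y)=c_i+\|Ry-w_i\|^2
\]
for some $c_i\ge0$ and $w_i\in\R^m$. Let $W:=[w_1,\dots,w_N]$ and $C_{ij}:=c_i+c_j+\|w_i-w_j\|^2\ge0$. For $\one^\top\lambda=1$, evaluate \eqref{eq:key} at $y=Y\lambda$ and $u=\psi(y)$, and apply \eqref{eq:var} to the $w_i$. This gives
\[
\lambda^\top M\lambda=2\kappa\|(AY+b\one^\top-X)\lambda\|^2+2\|(RY-W)\lambda\|^2+\lambda^\top C\lambda .
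\]
By homogeneity and continuity, the identity holds for all $\lambda\in\R^N$. Hence $M-C\succeq0$ with $C\in\Ccal_k$, and so $V_k\le f(h,\gamma)=J(\psi)$. Taking the infimum over affine $\psi$ gives $V_k\le\Jaff$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use two published results. First, computing the clique number $\omega$ of a graph remains NP-hard for Cayley graphs, and hence for vertex-transitive graphs, given by their adjacency matrices \cite{CGV,GR}. Second, a graph with adjacency matrix $G$ satisfies $\max_{\lambda\in\Delta}\lambda^\top G\lambda=w_\omega$, where $w_j:=1-1/j$ \cite{MS}.

\emph{Step 1 (Construction):}
Take a vertex-transitive graph on $[N]$ of degree $\beta\ge2$; smaller degrees are trivial. Let $x_i$ be the $i$th unit vector in $\R^N$, let $y_i$ be the indicator vector of the edges incident to vertex $i$, and let $p_i=1/N$. For $i\ne j$,
\[
\|x_i-x_j\|^2=2,\qquad\|y_i-y_j\|^2=2\beta-2G_{ij}.
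\]
Given an integer $k$ with $2\le k\le N-1$, set $r^2:=\alpha(\beta^2+\beta-1)w_k$ and $U:=(\beta+1)^2w_k\le N^2$.

\emph{Step 2 (Upper bound when $\omega\le k$):}
Choose $\gamma=1+1/\beta$, $\kappa=\beta+1$ and $h=\gamma w_k\one$. Then \eqref{eq:hyp} holds. Since $\gamma\beta=\kappa$, we have $M=2\gamma(w_k\one\one^\top-G)$, which is copositive because $w_\omega\le w_k$. Theorem~\ref{thm:main} gives $J^\star\le\gamma(\beta^2+\beta)w_k=U$.

\emph{Step 3 (Lower bound when $\omega\ge k+1$):}
Let $(h,\gamma,\kappa)$ be feasible in \eqref{eq:cop}. Put $t:=\gamma-1>0$ and
\[
\varphi:=(1+t)(1/t-\beta+1)\le\kappa-\gamma(\beta-1),
\]
where the inequality follows from \eqref{eq:hyp}. Test copositivity with the uniform distribution on a maximum clique. This shows that the average of $h$ over the clique is at least $w_\omega\varphi$. Now average over the images of the clique under all automorphisms. By vertex transitivity, $p^\top h\ge w_\omega\varphi$. Since also $h\ge0$,
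\[
p^\top h\ge w_{k+1}(\varphi)_+\ge w_k\varphi+\frac{(\varphi)_+}{k(k+1)}.
\]
Combining this with the identity $(1+t)(\beta^2+\beta-1)+\varphi=(\beta+1)^2+t(\beta-1/t)^2$ gives
\[
f(h,\gamma)\ge\frac{\gamma r^2}\alpha+p^\top h\ge U+w_k\,t\Big(\beta-\frac1t\Big)^2+\frac{(\varphi)_+}{k(k+1)} .
\]
If $1/t\ge\beta-\frac12$, then $\varphi\ge\frac12$, and the last term is at least $1/(2N^2)$. Otherwise $t>1/\beta$ and $\beta-1/t>\frac12$, and the middle term is at least $1/(8\beta)$. By Theorem~\ref{thm:main},
\[
J^\star\ge U+\frac1{8N^2}\ge\Big(1+\frac1{8N^4}\Big)U .
\]

A number in $[J^\star,(1+\frac1{9N^4})J^\star]$ therefore decides whether $\omega\le k$. Doing so for each $k$ determines $\omega$. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

Let $\hat J$ be the worst-case risk for center $\hat P$ and radius $r+\varepsilon$. Let $\tilde J$ be the worst-case risk for center $P_0$ and radius $r+2\varepsilon$. The triangle inequality for $W_2$ gives $J\le\hat J\le\tilde J$.

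Put $\theta:=r^2/(r+2\varepsilon)^2$. If $W_2(P,P_0)\le r+2\varepsilon$, then mixing an optimal coupling with the identity coupling shows that $\theta P+(1-\theta)P_0\in\Pcal$. The map $P\mapsto\cvar_P^\alpha(\ell_\psi)$ is nonnegative, and it is concave as an infimum of affine functions. Hence $J\ge\theta\tilde J$. For every estimator $\psi$, we conclude that
\[
J(\hat\psi)\le\hat J(\hat\psi)\le\hat J(\psi)\le\tilde J(\psi)\le J(\psi)/\theta .
\]
Taking the infimum over $\psi$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:ell}}

By translation, we may assume that $\bar z=0$. Let $\bm z\sim P_0$. We minimize an upper bound on the risk of linear estimators, and then exhibit a distribution in $\Pcal$ under which no estimator does better.

\emph{Step 1 (An upper bound for linear estimators):}
For $A\in\R^{n\times m}$, let $F:=[I_n,\,-A]$. On the open set $\Omega:=\{(A,\gamma)\mid\gamma I_n\succ FF^\top\}$, define $B:=\gamma(\gamma I_n-FF^\top)^{-1}$ and
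\[
h(z):=\max_{v\in\R^d}\big\{\|Fv\|^2-\gamma\|v-z\|^2\big\}=(Fz)^\top B(Fz).
\]
The unique maximizer is $v(z)=\gamma(\gamma I_d-F^\top F)^{-1}z$, and $Fv(z)=BFz$. Set
\[
\Phi(A,\gamma,\tau):=\tau+\frac1\alpha\Big(\gamma r^2+\E\big(h(\bm z)-\tau\big)_+\Big),
\]
which is the dual objective of \cite{AB} for a linear estimator. The coupling argument in Step 1 of Lemma~\ref{lem:dual} shows that the estimator $y\mapsto Ay$ has worst-case risk at most $\Phi(A,\gamma,\tau)$.

\emph{Step 2 (Optimality conditions):}
The function $h$ is a nonzero quadratic form whose coefficients are smooth in $(A,\gamma)$. Since $\bm z$ has a density, $h(\bm z)\ne\tau$ almost surely. By dominated convergence, $\Phi$ is differentiable on $\Omega\times\R$.

On $\Omega\times[0,\infty)$, we have $\Phi\ge\tau+\gamma r^2/\alpha$ and $\gamma>\lambda_{\max}(FF^\top)=1+\lambda_{\max}(AA^\top)$. Since $FF^\top\succeq I_n$, we also have
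\[
\Phi\ge\E h(\bm z)=\tr(BF\Sigma F^\top)\ge\lambda_{\min}(\Sigma)\tr B\ge\frac{\lambda_{\min}(\Sigma)}{\gamma-\lambda_{\max}(FF^\top)} .
\]
The sublevel sets of $\Phi$ in $\Omega\times[0,\infty)$ are therefore compact. Fix a minimizer $(A,\gamma,\tau)$, with value $\Phi^\star$. Let $\bm v=(\bm v_x,\bm v_y):=v(\bm z)$ and $\bm e:=F\bm v$, and consider the event
\[
S:=\{h(\bm z)>\tau\}=\{\bm e^\top B^{-1}\bm e>\tau\}.
\]
By the envelope theorem, the first-order conditions in $\tau$, $\gamma$ and $A$ are
\begin{equation}\label{eq:foc}
\Pr(S)=\alpha,\qquad\E\big[\|\bm v-\bm z\|^21_S\big]=r^2,\qquad\E\big[\bm e\bm v_y^\top1_S\big]=0 .
\end{equation}
The first condition also holds at the boundary $\tau=0$. There $\Pr(S)=1$, and $\partial_\tau\Phi=1-1/\alpha\ge0$ forces $\alpha=1$.

\emph{Step 3 (A reflection symmetry):}
The vector $\bm e=BF\Sigma^{1/2}\bm w$ has a density and a positive definite covariance matrix. Write $\bm v_y=K\bm e+\bm\eta$, with $\bm\eta$ uncorrelated with $\bm e$. Then $\bm e=L_1\bm w$ and $\bm\eta=L_2\bm w$ for matrices with $L_1L_2^\top=0$. Consider the orthogonal map that negates the row space of $L_1$ and fixes its orthogonal complement. It preserves the law of $\bm w$, so $(-\bm e,\bm\eta)$ and $(\bm e,\bm\eta)$ have the same law.

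The event $S$ is invariant under $\bm e\mapsto-\bm e$, so $\E[\bm e\bm\eta^\top1_S]=0$. By \eqref{eq:foc}, $\E[\bm e\bm e^\top1_S]K^\top=0$. The matrix $\E[\bm e\bm e^\top1_S]$ is positive definite, since $\bm e$ has a density and $\Pr(S)>0$. Thus $K=0$, and $(-\bm e,\bm v_y)$ has the same law as $(\bm e,\bm v_y)$.

\emph{Step 4 (A least favorable distribution):}
Let $P^\star$ be the law of $\bm v1_S+\bm z1_{S^c}$. By \eqref{eq:foc}, $P^\star\in\Pcal$. For any estimator $\psi$, let $\bm a:=A\bm v_y-\psi(\bm v_y)$, so that $\ell_\psi(\bm v)=\|\bm e+\bm a\|^2$. Step 3 and the parallelogram law give
\[
\E[\ell_\psi(\bm v)1_S]=\tfrac12\E\big[(\|\bm e+\bm a\|^2+\|\bm e-\bm a\|^2)1_S\big]\ge\E\big[\|\bm e\|^21_S\big].
\]
Using \eqref{eq:sub}, the identity $\|\bm e\|^2=h(\bm z)+\gamma\|\bm v-\bm z\|^2$, and \eqref{eq:foc}, we obtain
\[
J(\psi)\ge\cvar^\alpha_{P^\star}(\ell_\psi)\ge\frac1\alpha\big(\E[h(\bm z)1_S]+\gamma r^2\big)=\Phi^\star .
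\]
Together with Step 1, this shows that $y\mapsto Ay$ is optimal. \qed

\end{document}
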